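# The dimension of optimal crowds in variational mean field games

Claude

*Autonomous unpublished manuscript*

**Abstract.** The solution of a variational mean field game is a probability measure on an infinite-dimensional space of trajectories. We ask how many trajectories are needed to describe it. We consider hard or power-like congestion in a domain of $\mathbb R^d$, with a Lipschitz potential whose Laplacian is bounded above. We show that $r^{-d+o(1)}$ trajectories are necessary and sufficient to approximate, within distance $r$, all but a fixed proportion of the players. Away from the initial and final times the order is exactly $r^{-d}$. The domain need not be convex, and no regularity of the solution is assumed. A key step is that, under congestion, almost no player ever touches the boundary. For $C^{1,\alpha}$ potentials, in contrast, the solution can be unique, given by a flow, and infinite-dimensional.

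## 1. Introduction

Mean field games go back to Lasry and Lions [13] and to Huang, Malhamé and Caines [11]. In games with congestion, each of a continuum of players chooses a trajectory in a domain $\Omega\subset\mathbb R^d$ and pays for crossing crowded places. In the variational case, equilibria minimize a global energy. Write $\Gamma=C([0,T],\mathbb R^d)$ and $e_t(\gamma)=\gamma(t)$. One minimizes, over $Q\in\mathcal P(\Gamma)$ with $e_0\#Q=\mu^0$,

$$J(Q)=\int_\Gamma\left[\int_0^T\Big(\frac{|\dot\gamma|^2}{2}+V(t,\gamma)\Big)dt+\Phi(\gamma(T))\right]dQ(\gamma)+\int_0^TF(e_t\#Q)\,dt.\tag{1}$$

Here $F(\rho)=\int_\Omega f(\rho)\,dx$ if $\rho$ is a density on $\Omega$, and $F=+\infty$ otherwise. The usual choices of $f$ are a power and the convex indicator function of an interval $[0,R]$, called hard congestion.

**Quantization of the optimal trajectories:** Sarrazin [19] approximates a minimizer $Q_{\min}$ by $N$ trajectories, after replacing $F$ with its Moreau envelope of parameter $\epsilon_N$. His convergence result assumes $\tau_N=o(\epsilon_N)$. Here $\tau_N$ is the least squared Wasserstein distance from $Q_{\min}$ to a uniform measure on $N$ trajectories, for an $H^s$ norm with $s>1/2$. He observes that a Lipschitz velocity field would make the support of $Q_{\min}$ a $d$-dimensional set. In his first simulation the crowd splits and this regularity appears to fail, but he suggests that the dimension is unchanged.

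We ask whether optimality alone forces $Q_{\min}$ to be $d$-dimensional. Let $\mathcal N(r,\eta)$ be the least number of balls of radius $r$ in $(\Gamma,\|\cdot\|_\infty)$ whose union has $Q_{\min}$-measure at least $1-\eta$. Its growth is a standard notion of dimension for measures [20]. Theorem 1 states that, if $V$ is Lipschitz and $\Delta V\le C$,

$$\lim_{r\to0}\frac{\log\mathcal N(r,\eta)}{\log(1/r)}=d\qquad\text{for every }\eta\in(0,1).$$

This applies to the hard congestion problems behind both simulations of [19], the square and the two rooms joined by a corridor. The theorem discards a proportion $\eta$ of the players, so it gives the quantization rate in probability. It does not bound the box dimension of the closed support, or give a power bound on $\tau_N$, and we leave these questions open. Section 7 shows that without the bound on $\Delta V$ the limit above can be infinite.

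The closest earlier results concern the Eulerian solution. They include Sobolev estimates on the torus under strict convexity of $f$ [10, 18], and density bounds in convex domains [14]. Regular flows are known when the coupling prevents vacuum [16], and in dimension one [5]. In general, optimal trajectories are obtained from the superposition principle [4, 17], which does not control the distance between them. We know of no earlier dimension bound in that generality.

Our estimate on the velocity, in Section 5, perturbs the solution by a diffusion, as in [14], run for a duration depending on $t$, as in [3]. We localize this diffusion and keep the defect in Jensen's inequality. Section 6 then uses the logarithmic estimate of Crippa and De Lellis [7], with a maximum over finitely many scales in place of their maximal function.

**Players and walls:** These estimates hold away from $\partial\Omega$. Without congestion that would not suffice, since optimal paths merge onto an obstacle, slide along it and branch off (see [6]). In Section 4 we show that congestion rules this out: almost no player touches the boundary, even once. We have not found this fact in the literature.

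## 2. Preliminaries

Throughout, $\Omega$ is the closure of a bounded open set $U\subset\mathbb R^d$, with $d\ge2$.

Let $t\mapsto\mu_t\in\mathcal P(\mathbb R^d)$ be narrowly continuous and solve $\partial_t\mu+\nabla\cdot w=0$ with $w=v\mu$. Its *action* is $\iint|w|^2/\mu:=\iint|v|^2d\mu_t\,dt$. If the action is finite, the *superposition principle* [2, Theorem 8.2.1] gives $Q\in\mathcal P(\Gamma)$ with $e_t\#Q=\mu_t$, concentrated on solutions of $\dot\gamma=v(t,\gamma)$. If curves of bounded action converge narrowly at each time, the limit solves a continuity equation with action at most the lower limit of the actions [2, Theorem 5.4.4].

A random map $\Theta:\Omega\to\Omega$ *preserves volume on average* if $\int_\Omega\mathbb E\,h(\Theta(x))\,dx=\int_\Omega h$ for all $h\ge0$. If $\xi$ is independent of $\Theta$ and has density $\rho$, the density of $\Theta(\xi)$ is a conditional expectation of $\rho$. By Jensen's inequality, such maps do not increase $F$.

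Let $\chi\in C_c^\infty(U;[0,1])$ and let $B$ be a Brownian motion. The equation

$$d\varphi_\sigma=\sqrt2\,\chi(\varphi_\sigma)\,dB_\sigma+\nabla(\chi^2)(\varphi_\sigma)\,d\sigma,\qquad\varphi_0(x)=x,$$

defines a flow of smooth diffeomorphisms whose derivatives have locally bounded moments [12, Chapter 4]. It fixes the points outside $\operatorname{spt}\chi$, so it leaves $\operatorname{spt}\chi$ and $\Omega$ invariant. The semigroup $P_\sigma h=\mathbb E\,h(\varphi_\sigma)$ preserves smoothness and has the symmetric generator $\nabla\cdot(\chi^2\nabla)$. Hence $\varphi_\sigma$ preserves volume on average, and it sends an independent point of law $\rho$ to a point of law $P_\sigma\rho$. Itô's formula gives

$$\mathbb E|D\varphi_\sigma(x)\xi|^2\le e^{C\sigma}|\xi|^2,\qquad P_\sigma h\le h+C\sigma.\tag{2}$$

The second bound holds, by mollification, for Lipschitz $h$ with $\Delta h$ bounded above in $U$.

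We also use the localized entropy

$$\mathcal S(\rho)=\int\chi^2(\rho\log\rho-\rho+1)\,dx,$$

set to $+\infty$ if $\rho$ has a singular part in $\{\chi>0\}$. It is nonnegative and narrowly lower semicontinuous. If $\rho$ has finite entropy on $\Omega$, Jensen's inequality shows that its Gaussian regularizations satisfy $\limsup_{\varepsilon\to0}\mathcal S(\rho^\varepsilon)\le\mathcal S(\rho)$.

**Notation:** We identify absolutely continuous measures with their densities. For a random path $Y$, we write $J(Y)$ for the energy of its law. The positive constants $c,C$ may change from line to line.

## 3. The Lagrangian setting and the main result

We make the following hypotheses.

- Outside a closed set $\Sigma\subset\partial U$, the boundary is locally a smooth hypersurface with $U$ on one side.
- $V$ is continuous on $[0,T]\times\Omega$. Uniformly in $t$, the function $V(t,\cdot)$ is Lipschitz and $\Delta V(t,\cdot)\le C$ in $\mathcal D'(U)$.
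- $f:[0,\infty)\to[0,\infty]$ is convex and lower semicontinuous, and one of two cases holds:
  - **(Hard)** $f=+\infty$ on $(R,\infty)$ for some $R$, $\mathcal H^{d-2}(\Sigma)<\infty$, and $\Phi$ is continuous.
  - **(Soft)** $c\rho^m-C\le f(\rho)\le C\rho^m+C$ for some $m>1$, $\Sigma=\emptyset$, and $\Phi$ is Lipschitz with $\Delta\Phi\le C$.
- $\mu^0$ is a density of finite entropy, and $\inf J<\infty$.

Minimizers exist by the direct method [19]. For $0<a<b<T$, define $\mathcal N_{a,b}(r,\eta)$ like $\mathcal N(r,\eta)$, but using the $H^1(a,b)$ norm of the restricted trajectories.

**Theorem 1.** *Let $Q_{\min}$ minimize (1), and let $\eta\in(0,1)$.*

- ***(Walls)*** *$Q_{\min}$-almost every $\gamma$ satisfies $\gamma([0,T])\subset U$.*
- ***(Dimension)*** *$\mathcal N(r,\eta)=r^{-d+o(1)}$ as $r\to0$.*
- ***(Interior rate)*** *For $0<a<b<T$ there are $c,C>0$ such that $cr^{-d}\le\mathcal N_{a,b}(r,\eta)\le Cr^{-d}$ for all $r\le1$.*

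From now on $X$ is a random path of law $Q_{\min}$, and $\rho_t$ is the law of $X_t$. In the hard case we set $m=2$, and we have $\rho_t\le R$ for every $t$ by narrow continuity. In both cases the functions

$$k(t)=\mathbb E|\dot X_t|^2,\qquad\Lambda(t)=1+\int\rho_t^m\,dx$$

are integrable on $(0,T)$. Since $|\partial U|=0$, almost surely $X_t\in U$ for almost every $t$.

The next lemma says that a nearly optimal crowd has nearly one velocity at each point.

**Lemma 1.** *Let $Y$ be a random path with $Y_0\sim\mu^0$ and $J(Y)<\infty$. Set $\bar v(t,Y_t)=\mathbb E[\dot Y_t\mid Y_t]$. Then*

$$\frac12\,\mathbb E\int_0^T|\dot Y_t-\bar v(t,Y_t)|^2dt\le J(Y)-J(X).$$

*Proof.* The laws of $Y_t$ solve the continuity equation with velocity $\bar v$. Superposition gives a competitor with the same time marginals as $Y$, whose kinetic energy is smaller by the left-hand side. Its energy is at least $J(X)$. ∎

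## 4. Trajectories near the boundary

**Proposition 2.** *Almost surely, $X_t\in U$ for all $t\in[0,T]$.*

Near a point of $\partial U\setminus\Sigma$, take normal coordinates $(y,\ell)$. Here $y\in O\subset\mathbb R^{d-1}$ parametrizes the boundary and $\ell$ is the signed distance, positive in $U$. Write $dx=j_0(y,\ell)\,dy\,d\ell$ and replace $\ell$ by $u=\int_0^\ell j_0(y,\cdot)$. This gives a chart $O\times(-2u_0,2u_0)$ in which $\Omega=\{u\ge0\}$ and $dx=dy\,du$. After shrinking the chart, the Euclidean metric $\mathfrak g$ has smooth coefficients with bounded derivatives. Since $\partial_yu=0$ on the boundary,

$$\mathfrak g_{yu}(y,0)=0.\tag{3}$$

Write $(y_t,u_t)$ for the coordinates of $X_t$ when it lies in the chart. Given a compact set $\mathcal K\subset(0,T]\times O$, let $\mathbf 1_r(t)$ be the indicator of the event $\{(t,y_t)\in\mathcal K,\ u_t<r\}$.

**Lemma 2.** *If $\mathcal K\subset(0,T)\times O$, then as $r\to0$,*

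$$\mathbb E\int_0^T\dot u_t^2\,\mathbf 1_r\,dt=o(r),\qquad\int_{\mathcal K\times(0,r)}\rho^m\,dt\,dy\,du=O(r).\tag{4}$$

*In the soft case, both quantities are $O(r)$ for every compact $\mathcal K\subset(0,T]\times O$.*

*Proof of Lemma 2.* Suppose first that $\mathcal K\subset(0,T)\times O$. Take $\zeta\in C_c^\infty((0,T)\times O;[0,1])$ equal to $1$ near $\mathcal K$. Take also an even $\kappa\in C_c^\infty((-u_0,u_0);[0,1])$ equal to $1$ on $[-u_0/2,u_0/2]$. Set $\zeta_t=\zeta(t,y_t)$.

*The normal velocity.* We shift the crowd at random and fold it back into $\Omega$. On $\mathbb R\times(\mathbb R/2\pi\mathbb Z)$, the vector field

$$(u,z)\mapsto\big(\kappa(u)\cos z,\,-\kappa'(u)\sin z\big)$$

is divergence free. The first component $S_\sigma(u,z)$ of its flow satisfies $S_\sigma(-u,\pi-z)=-S_\sigma(u,z)$. So for uniform $z$, the random map $u\mapsto|S_\sigma(u,z)|$ preserves Lebesgue measure on $[0,\infty)$ on average.

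With $z$ independent of $X$, set $\tilde u_t=S_{r\zeta_t}(u_t,z)$. Define $Y_t=(y_t,|\tilde u_t|)$ in the chart and $Y_t=X_t$ elsewhere. Then $Y$ is an $H^1$ path with the same endpoints as $X$, and its congestion cost is no larger.

By (3), the reflection of $\mathfrak g$ across $\{u=0\}$ has Lipschitz coefficients, and $|\dot Y_t|$ is the length of $(\dot y_t,\dot{\tilde u}_t)$ in this reflected metric. Moreover, in the $C^1$ norm in $(t,y,u)$,

$$S_{r\zeta}(u,z)=u+r\zeta\kappa(u)\cos z+O(r^2).$$

It follows that

$$\frac1r\Big(\tfrac12|\dot Y_t|^2+V(t,Y_t)-\tfrac12|\dot X_t|^2-V(t,X_t)\Big)$$

is bounded in absolute value by $C(1+|\dot X_t|^2)$. Since $\rho_t\ll dx$ for almost every $t$, we have almost everywhere that $u_t>0$ and that $V(t,\cdot)$ is differentiable at $X_t$. There the quotient converges to $\cos z$ times a quantity independent of $z$. As $\mathbb E\cos z=0$, dominated convergence gives $J(Y)-J(X)\le o(r)$.

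Let $\bar v_u$ be the $u$-component of the field $\bar v$ of Lemma 1. Fix $t$ and $X$ with $\mathbf 1_{r/2}(t)=1$, where $r$ is small. Then $\tilde u_t=u_t+r\cos z$ has density at least $1/(\pi r)$ on $(-r/2,r/2)$. The two values $\tilde u_t=\pm h$ give the same position $(y_t,h)$ and opposite normal velocities $\pm\dot u_t$. Therefore

$$C\,\mathbb E_z|\dot Y_t-\bar v(t,Y_t)|^2\ge\frac1{\pi r}\int_0^{r/2}\sum_\pm\big(\pm\dot u_t-\bar v_u(t,y_t,h)\big)^2dh\ge\frac{\dot u_t^2}{\pi}.$$

Lemma 1 now gives the first estimate in (4).

*The density.* Only the soft case needs a proof. Let $\psi(u)=\min(u/r,1)\,\kappa(u)$ with $r<u_0/2$. For small $\sigma>0$, use the competitor

$$Y_t=\big(y_t,\ u_t+\sigma\zeta_t\psi(u_t)\big).$$

Its congestion cost is $\iint jf(\rho/j)$, where $j=1+\sigma\zeta\psi'$. The right derivative of this cost at $\sigma=0$ is $-\iint\zeta\psi'p(\rho)$. Here $p(\rho)=\rho f'(\rho)-f(\rho)$, with the appropriate one-sided derivative, and $p(0)=-f(0)$.

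For $0<\lambda<1$, convexity gives

$$\frac{\lambda f(\rho)-f(\lambda\rho)}{1-\lambda}\le p(\rho)\le f(2\rho).$$

Taking $\lambda$ small, we obtain $c\rho^m-C\le p(\rho)\le C(1+\rho^m)$. This also justifies differentiating under the integral.

The derivative of $\frac12|\dot Y_t|^2$ at $\sigma=0$ is

$$\tfrac12\zeta_t\psi\,(\partial_u\mathfrak g)(\dot X_t,\dot X_t)+\mathfrak g(\dot X_t,\partial_u)\big(\dot\zeta_t\psi+\zeta_t\psi'\dot u_t\big).$$

By (3), $|\mathfrak g(\dot X_t,\partial_u)|\le C|\dot u_t|+Cu_t|\dot y_t|$. Also $\psi'=1/r$ on $(0,r)$ and $|\psi'|\le C$ beyond $r$. The derivative is thus at most

$$C(1+|\dot X_t|^2)+Cr^{-1}\zeta_t\dot u_t^2\,\mathbf 1_{u_t<r}.$$

The potential cost changes by at most $C\sigma$. Optimality of $X$ gives

$$\frac1r\iint_{u<r}\zeta\,p(\rho)\le C+\frac Cr\,\mathbb E\int_0^T\zeta_t\dot u_t^2\,\mathbf 1_{u_t<r}\,dt.$$

The right-hand side is bounded, by the first estimate applied to $\operatorname{spt}\zeta$. This proves (4).

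Finally, in the soft case we may allow $\zeta(T,\cdot)\ne0$. Since $\Phi$ is Lipschitz, the two competitors then cost an additional $O(r)$ and $O(\sigma)$ respectively. The same argument gives the last assertion. ∎

*Proof of Proposition 2.* We count crossings of a thin layer, as in Aizenman's avoidance criterion [1]. Suppose that $u_{t_0}=0$, with $(t_0,y_{t_0})$ in the interior of $\mathcal K\subset(0,T)\times O$. Since $u_t>0$ for almost every $t$, we have $\int|\dot u_t|\mathbf 1_r\,dt\ge r$ for all small $r$. By Fatou's lemma and the Cauchy–Schwarz inequality, the probability of such a contact is at most

$$\liminf_{r\to0}\frac1r\Big(\mathbb E\int\dot u_t^2\,\mathbf 1_r\,dt\Big)^{1/2}\Big(\int_{\mathcal K\times(0,r)}\rho\Big)^{1/2},\tag{5}$$

which vanishes by (4). Countably many such sets cover $(0,T)\times(\partial U\setminus\Sigma)$.

Contact at time $0$ has probability zero because $\mu^0\ll dx$, and the same holds at time $T$ in the hard case. For time $T$ in the soft case, apply (5) to $\mathcal K\cap\{t\ge T-h\}$. By Lemma 2 and Hölder's inequality, the two integrals are at most $Cr$ and $Crh^{1-1/m}$, with $C$ independent of $h$. Now let $h\to0$.

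It remains to treat $\Sigma$ in the hard case. A compact set of finite $\mathcal H^{d-2}$ measure has zero capacity: there are $\psi_n\in C_c^\infty(\mathbb R^d)$ with $\psi_n\ge1$ on $\Sigma$ and $\psi_n\to0$ in $H^1$. See [9, Section 4.7] for $d\ge3$; for $d=2$ the set is finite and logarithmic cutoffs suffice. As $\rho_t\le R$,

$$\mathbb E\sup_t|\psi_n(X_t)|\le\mathbb E\int_0^T\Big(\frac{|\psi_n(X_t)|}{T}+|\nabla\psi_n(X_t)||\dot X_t|\Big)dt\le C\|\psi_n\|_{H^1}\to0.\qquad∎$$

## 5. Oscillation of the velocity

Since $\rho$ may be irregular, we have no Poincaré inequality with weight $\rho$. We therefore estimate the oscillation of the velocity directly.

Fix a compact set $K\subset U$. For $h>0$ let

$$v_{t,h}(x)=\mathbb E\big[\dot X_t\ \big|\ X_t\in K\cap B(x,h)\big],$$

with value $0$ if this event is negligible. Define

$$G(t,h,\gamma)^2=\frac{\mathbf 1_K(\gamma(t))}{|B(0,h)|}\int_{B(\gamma(t),h)}|\dot\gamma(t)-v_{t,h}(x)|^2dx,\qquad\omega(t,h)=\mathbb E\,G(t,h,X)^2.$$

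By Fubini's theorem, replacing $v_{t,h}$ with any other field can only increase $\omega$. In particular $\omega(t,h)\le k(t)$.

Two balls of radius $h$ with centres at distance at most $h$ contain a common ball of radius $h/2$. So if $\gamma(t),\tilde\gamma(t)\in K$ and $|\gamma(t)-\tilde\gamma(t)|\le h$, then

$$|\dot\gamma(t)-\dot{\tilde\gamma}(t)|\le2^{d/2}\big(G(t,h,\gamma)+G(t,h,\tilde\gamma)\big).\tag{6}$$

**Proposition 3.** *The quantity*

$$M(a)=\sup_{r>0}\frac1{r^2}\int_0^a\omega(t,r\sqrt t)\,dt$$

*is finite for every $a<T$, and $M(a)\to0$ as $a\to0$. In the soft case, $M(T)$ is also finite.*

*Proof.* Take $\chi$ equal to $1$ near $K$, and $b\in(a,T)$ with $\rho_b\in L^m$. Let $\theta$ be the continuous function equal to $t$ on $[0,a]$, affine on $[a,b]$, and zero on $[b,T]$. Set $\sigma(t)=r^2\theta(t)$, with $r$ small. The constants below do not depend on $a$, $b$, $r$, or the regularization parameter $\varepsilon$.

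*Step 1: the competitor.* We compare $\rho_t$ with $P_{\sigma(t)}\rho_t$, after a regularization. Let $Z$ be a standard Gaussian vector, with $X,Z,B$ independent, and set

$$Y_t=\varphi_{\sigma(t)}(X_t+\varepsilon Z),\qquad W_t=D\varphi_{\sigma(t)}(X_t+\varepsilon Z)\dot X_t,\qquad\bar v(t,Y_t)=\mathbb E[W_t\mid Y_t].$$

The law of $Y_t$ is $\hat\rho_t=P_{\sigma(t)}\rho_t^\varepsilon$, where $\rho_t^\varepsilon$ is the law of $X_t+\varepsilon Z$. For fixed $\varepsilon$, this density is smooth in $x$, bounded below on $\operatorname{spt}\chi$, and absolutely continuous in $t$ with values in $C^1(\operatorname{spt}\chi)$. Differentiating $\mathbb E(P_{\sigma(t)}h)(X_t+\varepsilon Z)$ for a test function $h$ gives

$$\partial_t\hat\rho+\nabla\cdot\hat w=0,\qquad\hat w=\hat\rho\,\bar v-\sigma'\chi^2\nabla\hat\rho.$$

Write $\hat k(t)=\int|\hat w_t|^2/\hat\rho_t$, an integrable function of $t$.

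*Step 2: the gain from averaging.* Fix $t$ with $\sigma=\sigma(t)>0$, and consider the event

$$X_t\in K,\qquad|\varepsilon Z|\le\sqrt\sigma,\qquad\sup_{[0,\sigma]}|\sqrt2B|<3\sqrt\sigma.$$

On this event, for small $r$, the diffusion stays in the interior of $\{\chi=1\}$. Hence $Y_t=X_t+\varepsilon Z+\sqrt2B_\sigma$ and $W_t=\dot X_t$.

Restricted to the third condition, the law of $\sqrt2B_\sigma$ has density at least $c\sigma^{-d/2}$ on $B(0,2\sqrt\sigma)$. This follows from scaling and positivity of the Dirichlet heat kernel of a ball. With $q_\varepsilon(t)=\mathbb P(|\varepsilon Z|\le\sqrt\sigma)$, the minimality of $v_{t,\sqrt\sigma}$ gives

$$\mathbb E|W_t-\bar v(t,Y_t)|^2\ge c\,q_\varepsilon\,\omega(t,\sqrt\sigma).$$

Together with (2), this yields

$$\int|\bar v|^2\hat\rho_t\le e^{C\sigma}k-c\,q_\varepsilon\,\omega(t,\sqrt\sigma).\tag{7}$$

*Step 3: the cost of varying $\sigma$.* Expanding $|\hat w+\sigma'\chi^2\nabla\hat\rho|^2$ and dropping a square gives

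$$\int|\bar v|^2\hat\rho_t\ge\hat k+2\sigma'\int\chi^2\hat w\cdot\nabla\log\hat\rho.$$

The continuity equation gives

$$\frac d{dt}\mathcal S(\hat\rho_t)=\int\chi^2\hat w\cdot\nabla\log\hat\rho+\int\log\hat\rho\;\hat w\cdot\nabla(\chi^2).$$

The last integral is bounded in absolute value by $C(\hat k+\Lambda)$. Indeed $\hat\rho\log^2\hat\rho\le C(1+\hat\rho^m)$, and $\int\hat\rho_t^m\le\int\rho_t^m$ by Jensen's inequality. Using (7), we find

$$(1-C|\sigma'|)\,\hat k\le e^{C\sigma}k-c\,q_\varepsilon\,\omega(t,\sqrt\sigma)+C|\sigma'|\Lambda-2\sigma'\frac d{dt}\mathcal S(\hat\rho_t).$$

On each of $[0,a]$ and $[a,b]$, the derivative $\sigma'$ is a small constant. Divide by $1-C|\sigma'|$ and integrate over each interval. Since $\mathcal S\ge0$, and $\hat k\le k$ on $[b,T]$, we obtain

$$\int_0^T(\hat k-k)\,dt+c\int_0^aq_\varepsilon\,\omega(t,r\sqrt t)\,dt\le Cr^2\Big[\big(\mathcal S(\hat\rho_0)-\mathcal S(\hat\rho_a)\big)_++\frac{a\,\mathcal S(\hat\rho_b)}{b-a}+E_a\Big],\tag{8}$$

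where $E_a=\int_0^b(\theta+|\theta'|)(k+\Lambda)\,dt$.

*Step 4: optimality.* As $\varepsilon\to0$, the measures $\hat\rho_t$ converge narrowly to $P_{\sigma(t)}\rho_t$, and their actions are bounded by (8). The limit curve has the same endpoints as $\rho$ and no larger congestion cost. By (2), its potential cost is larger by at most $Cr^2\int\theta$. Superposition and optimality give

$$\liminf_{\varepsilon\to0}\int_0^T(\hat k-k)\,dt\ge-Cr^2E_a.$$

In (8), let $\varepsilon\to0$, divide by $r^2$, and let $r\to0$. We have $q_\varepsilon\uparrow1$, and the properties of $\mathcal S$ from Section 2 give

$$\limsup_{r\to0}\frac1{r^2}\int_0^a\omega(t,r\sqrt t)\,dt\le C\Big[\big(\mathcal S(\mu^0)-\mathcal S(\rho_a)\big)_++\frac{a\,\mathcal S(\rho_b)}{b-a}+E_a\Big].\tag{9}$$

The right-hand side is finite. For fixed $b$ it tends to $0$ with $a$, by lower semicontinuity of $\mathcal S$ and integrability of $k+\Lambda$.

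For $r\ge r_0$, the quotient defining $M(a)$ is at most $r_0^{-2}\int_0^ak$. Hence $M(a)<\infty$. Given $\delta>0$, (9) provides $a_0$ and $r_0$ such that this quotient is below $\delta$ for all $a\le a_0$ and $r\le r_0$. Decreasing $a$ handles $r\ge r_0$, so $M(a)\to0$.

In the soft case we may instead take $\theta(t)=t$ on all of $[0,T]$. The interval $[a,b]$ disappears, and by (2) the terminal cost increases by at most $Cr^2$. The same proof gives $M(T)<\infty$. ∎

## 6. Covering the optimal trajectories

For two paths $\gamma,\tilde\gamma$, write $D(t)=|\gamma(t)-\tilde\gamma(t)|$. We show that, outside a small set of players, two players who are close once are close at all times.

**Proposition 4.** *Let $\eta\in(0,1)$.*

*(a) For $0<a<b<T$ there is $C$ with the following property. For every $r>0$ there is a set $A_r$ with $Q_{\min}(A_r)\ge1-\eta$ such that, for $\gamma,\tilde\gamma\in A_r$,*

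$$\min_{[a,b]}D\le r\quad\Longrightarrow\quad\|\gamma-\tilde\gamma\|_{H^1(a,b)}\le Cr.$$

*(b) For $\beta\in(0,1)$ and all small $r$, there is a set $A_r$ with $Q_{\min}(A_r)\ge1-\eta$ such that, for $\gamma,\tilde\gamma\in A_r$,*

$$\min_{[0,T]}D\le r\quad\Longrightarrow\quad\max_{[0,T]}D\le r^{1-\beta}.$$

**Lemma 3.** *Let $0<a<b\le T$, $r>0$ and $\lambda\ge2$. There is a function $g(t,\gamma)\ge0$ with*

$$\mathbb E\int_0^{t_1}g(t,X)^2dt\le C_d\log(\lambda T/a)\,M(t_1)\qquad\text{for all }t_1\le T,\tag{10}$$

*such that the following holds for any two $H^1$ paths in $K$. For almost every $t\in[a,b]$ with $D(t)\le\lambda r$,*

$$|\dot\gamma(t)-\dot{\tilde\gamma}(t)|\le\frac{\max(D(t),r)}{\sqrt t}\big(g(t,\gamma)+g(t,\tilde\gamma)\big).\tag{11}$$

*If moreover both paths satisfy*

$$\int_a^b\frac{g(t,\cdot)}{\sqrt t}\,dt<\frac12\log\lambda,\tag{12}$$

*then $\min_{[a,b]}D\le r$ implies $\max_{[a,b]}D\le\lambda r$.*

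*Proof of Lemma 3.* Let $H$ be the set of integer powers of $2$ in $[r/\sqrt T,\,2\lambda r/\sqrt a]$. It has at most $C\log(\lambda T/a)$ elements. Set

$$g(t,\gamma)=2^{1+d/2}\max_{h\in H}h^{-1}G(t,h\sqrt t,\gamma).$$

Bounding the square of the maximum by the sum of the squares gives (10). For (11), apply (6) at the scale $h\sqrt t$, where $h\in H$ satisfies $\max(D,r)\le h\sqrt t<2\max(D,r)$.

If the last assertion failed, $\log D$ would vary by $\log\lambda$ on a subinterval where $r\le D\le\lambda r$. This contradicts (11) and (12). ∎

*Proof of Proposition 4.* By Proposition 2, we can choose $K$ so that $X$ stays in $K$ with probability at least $1-\eta/2$. We keep only these paths.

(a) By (10) and Markov's inequality, outside a set of probability $\eta/2$ we have

$$\int_0^bg^2\,dt\le C_1\log(\lambda T/a),$$

with $C_1$ independent of $r$ and $\lambda$. The left-hand side of (12) is then at most $\big(C_1\log(b/a)\log(\lambda T/a)\big)^{1/2}$. So (12) holds for a large $\lambda$ independent of $r$. Lemma 3 gives $D\le\lambda r$ on $[a,b]$, and (11) then gives the $H^1$ bound.

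(b) We first work on $[0,b]$, for any $b$ with $M(b)<\infty$. With probability tending to $1$ as $r\to0$, we have $\int_0^{r^2}|\dot X|^2\le1$. The range of $X$ on $[0,r^2]$ then has diameter at most $r$. For two such paths, $D$ varies by at most $2r$ on $[0,r^2]$.

Apply Lemma 3 with $a=r^2$, with $3r$ in place of $r$, and with $\lambda=r^{-\beta}/4$. Put $L=\log(1/r)$. Split the time integral at a fixed $t_1\in(0,b)$. By (10) and the Cauchy–Schwarz inequality, for small $r$,

$$\mathbb E\int_{r^2}^b\frac{g(t,X)}{\sqrt t}\,dt\le CL\sqrt{M(t_1)}+C\sqrt{L\,M(b)\log(b/t_1)}.$$

Since $M(t_1)\to0$ as $t_1\to0$, the left-hand side is $o(L)$. On the other hand $\log\lambda\sim\beta L$. Thus (12) holds with probability tending to $1$. For the remaining paths, $\min_{[0,b]}D\le r$ implies $\min_{[r^2,b]}D\le3r$, and so

$$\max_{[0,b]}D\le3\lambda r+2r\le r^{1-\beta}.$$

In the soft case, take $b=T$.

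In the hard case, $\rho_T\le R$ has finite entropy. The proof of Proposition 3 for $a<T$ used only competitors with the same two endpoint laws as $X$, so it applies to the reversed path. The estimate just proved therefore holds on both $[0,T/2]$ and $[T/2,T]$. Use it with $\beta/2$ and $\eta/4$, at the two scales $r$ and $r^{1-\beta/2}$, and pass through time $T/2$. This concludes the proof, since $(1-\beta/2)^2\ge1-\beta$. ∎

*Proof of Theorem 1.* The first assertion is Proposition 2.

Partition $\Omega$ into $O(r^{-d})$ sets of diameter at most $r$. By Proposition 4(b), the paths of $A_r$ starting in one of these sets lie in one ball of radius $r^{1-\beta}$. Hence $\mathcal N(r^{1-\beta},\eta)\le Cr^{-d}$ for every $\beta$ and all small $r$. In the same way, Proposition 4(a) gives $\mathcal N_{a,b}(r,\eta)\le Cr^{-d}$.

For the lower bounds, choose a time $t$ in the relevant interval with $\rho_t\ll dx$. The images under $e_t$ of the covering balls have diameter $O(r)$, and their union has $\rho_t$-measure at least $1-\eta$. Its volume is therefore bounded below independently of $r$, so at least $cr^{-d}$ balls are needed. ∎

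**Corollary 4.1.** *The least Hausdorff dimension of a set of full $Q_{\min}$-measure in $\Gamma$ is $d$. The minimizer is unique, and almost every trajectory is determined by its starting point.*

*Proof.* Choose $r_n\to0$ and unions $B_n$ of at most $r_n^{-d-1/n}$ balls of radius $r_n$, with $Q_{\min}(B_n)\ge1-2^{-n}$. The set $\bigcup_l\bigcap_{n\ge l}B_n$ has full measure and dimension at most $d$. The reverse inequality holds because $e_0$ is Lipschitz and $\mu^0\ll dx$.

Let $X,\tilde X$ have law $Q_{\min}$, share their starting point, and be independent given this point. By Proposition 4(b), $\mathbb P(\|X-\tilde X\|_\infty>\sqrt r)\le2\eta$ for small $r$. Hence $X=\tilde X$, and $X$ is a function of $X_0$. Since $J$ is convex, this also applies to the average of two minimizers, which must therefore coincide. ∎

*Remark.* The corollary does not use strict convexity of $f$, unlike the usual uniqueness statement for the density [4, Remark 3.4]. Under our hypotheses, the convergence of discrete minimizers along subsequences in [19] therefore holds for the whole sequence. The flow map that the method of [15] approximates also exists, as a measurable map.

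## 7. An infinite-dimensional crowd

We finally show that the bound on $\Delta V$ cannot be replaced by Hölder continuity of $\nabla V$. The example also shows that finite dimension does not follow from uniqueness and the existence of a flow. It permutes squares at successive scales, in the spirit of Depauw [8]. Since our velocity must be a gradient, we leave gaps between the squares.

**Proposition 5.** *There is a hard congestion problem in a disc of $\mathbb R^2$, satisfying every hypothesis of Section 3 except the bound on $\Delta V$, with $\sup_t\|V(t,\cdot)\|_{C^{1,\alpha}}<\infty$ for all $\alpha<1$. Its minimizer is unique and given by a flow. For each $\eta\in(0,1)$, all small $r$ and all $N$,*

$$\log\mathcal N(r,\eta)\ge c\log^2(1/r),\qquad\tau_N\ge c\,e^{-C\sqrt{\log N}}.$$

*Proof.* *The initial crowd.* Set

$$\ell_k=2^{-k}\frac{k+2}{2(k+1)},\qquad\delta_k=\ell_{k-1}-2\ell_k=\frac{2^{-k}}{k(k+1)}.$$

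Start from the unit square. In each square of level $k-1$, keep the four corner squares of side $\ell_k$. Distinct squares of level $k$ are at distance at least $\delta_k$, and the limit set has area $1/4$. Let $\mu^0$ be uniform on it. Its points are coded by digits $(a_1,a_2,\dots)\in\{1,2,3,4\}^{\mathbb N}$, which are independent and uniform under $\mu^0$.

*The moves.* Move $k$ exchanges the digits in positions $k$ and $k+1$. In a square of level $k-1$, rescaled to unit size, the centres of the sixteen squares of level $k+1$ form a $4\times4$ array. Its rows and columns are at least $1/8$ apart and at least $1/16$ from the sides.

Fix once and for all a smooth collision-free motion of a regular $4\times4$ array in the open unit square that realizes the exchange of digits. Move $k$ has five phases:

1. Shrink the sixteen squares about their centres by a factor $\vartheta$.
2. Slide the centres along segments to the regular array.
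3. Follow the fixed motion.
4. Slide back to the original array.
5. Restore the original sizes.

For a small absolute constant $\vartheta$, the squares remain inside their parents and at mutual distance at least $c\delta_{k+1}$. We give the move a duration $c_0k^{-5}$, with each phase smooth and stationary near its ends.

A square with centre $z(t)$ and scale factor $\lambda(t)$ moves with the gradient of

$$\dot z\cdot(x-z)+\frac{\dot\lambda}{2\lambda}|x-z|^2.$$

Multiply this polynomial by a cutoff that moves with the square, equals $1$ near it, and is supported within distance $c\delta_{k+1}/3$ of it. Summing over the squares gives a smooth function $\phi$ with

$$|\partial_t^i\nabla^j\phi|\le Ck^C\,2^{-k(2-j)},\qquad i\le1,\ j\le3.\tag{13}$$

Each completed move preserves $\mu^0$, and during a move the density is at most $R=4\vartheta^{-2}$.

For $n=1,2,\dots$ and $j=n+1,\dots,n+n^2$, perform the moves $j-1,j-2,\dots,n$, and then the same moves in reverse order. This brings $a_j$ to position $n$ and returns it. Move $k$ is used at most $2k^3$ times, so we can choose $c_0$ such that the moves fill the interval $[1,2)$. Take $T=3$ and $\phi=0$ at all other times. The indices of the moves tend to infinity as $t\to2$, so $\phi\in C^1$ by (13).

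*The game.* Let $\Omega$ be a large disc, $f$ the convex indicator function of $[0,R]$, $\Phi=0$, and

$$V=\partial_t\phi+\tfrac12|\nabla\phi|^2.$$

This potential is continuous. By (13) and interpolation, $\|V(t,\cdot)\|_{C^{1,\alpha}}\le Ck^C2^{-k(1-\alpha)}$ during move $k$. Since $\phi$ vanishes at times $0$ and $T$,

$$J(Q)=\frac12\int_\Gamma\int_0^T|\dot\gamma-\nabla\phi(t,\gamma)|^2dt\,dQ+\int_0^TF(e_t\#Q)\,dt.$$

The field $\nabla\phi$ is smooth for $t<2$ and zero afterwards, so each point starts exactly one integral curve. The image of $\mu^0$ under this flow has energy zero, and it is the only minimizer.

*The count.* Suppose two starting points differ in a digit $a_j$ with $n<j\le n+n^2$. At some time they lie in different squares of level $n$, so their trajectories are at distance at least $\delta_n$. Every ball of radius $\delta_n/3$ in $\Gamma$ thus has mass at most $4^{-n^2}$. This gives $\mathcal N(\delta_n/3,\eta)\ge(1-\eta)4^{n^2}$, and the first bound follows by monotonicity in $r$.

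If $N\le4^{n^2}/2$, half of the mass lies at distance at least $\delta_n/3$ from any $N$ given trajectories. The $H^s$ norm controls the uniform norm, so $\tau_N\ge c\delta_n^2$. Taking the least such $n$ gives the second bound. ∎
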